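# Tight Approximation Bounds for Admissible Policy Teaching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a reward designer can approximate the cheapest reward modification that makes an agent adopt a well-performing admissible policy. With $n$ state-action pairs, the problem is known to be NP-hard to approximate within nearly $\sqrt n$. We show that its difficulty is governed by the concentration $\kappa\in[1,|S|]$ of the next-state distributions. Fix the discount factor $\gamma$, and allow a small constant frequency $\delta$ of inadmissible actions and an additive error proportional to the agent's tolerance. Then a ratio $\alpha\in[2,\sqrt\kappa]$ is attainable in time $n^{\tilde O(\kappa/\alpha^2)}$ in every MDP. Under the Exponential Time Hypothesis, this exponent is optimal up to logarithmic factors. For bounded $\kappa$ the algorithm is a polynomial-time approximation scheme. For transitions of fixed rank, as in linear MDPs, we obtain a fully polynomial scheme with exact admissibility. Finally, when cost is measured in the maximum norm, the best polynomial-time ratio is exactly $\min\{1/(1-\gamma),1/\delta\}$ unless P = NP.

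## 1 Introduction

In policy teaching, a designer changes the rewards of a Markov decision process (MDP) to steer an agent that optimizes them. If the designer names one target policy, the cheapest change solves a convex program (Zhang, Parkes, and Chen 2009; Ma et al. 2019; Rakhsha et al. 2021). Often the designer knows only which actions must be avoided, and wants the agent to do well otherwise.

Banihashem et al. (2022) formalized this task as *admissible policy teaching*. They proved that it is NP-hard to approximate within $(|S||A|)^{1/2-p}$ for every $p>0$. They also bounded the optimal value and proposed a local search. For pure cost minimization, their bounds give ratio $2\sqrt{|S|}/(1-\gamma)$, up to an additive term. They obtained optimal designs only when actions have no effect on transitions, and raised function approximation as a direction for further work.

This leaves open in which environments a nearly optimal design can be computed, and what is achievable in the others. Our contributions are:

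- **The tradeoff between time and approximation.** We give an algorithm for all MDPs with ratio $1+\eta$ and running time $n^{\tilde O(\kappa/\eta^2)}$ (Theorem 3). In particular, there is an approximation scheme whenever transition probabilities are $O(1/|S|)$. The algorithm extends to arbitrary bounded designer utilities (Theorem 4).
- **Low-rank dynamics.** For transitions of rank $d$, we attain ratio $1+\eta$ with exact admissibility in time $(n/\eta)^{O(d)}$ (Theorem 2).
- **Matching lower bounds.** Under the Exponential Time Hypothesis (ETH), both exponents are optimal up to logarithmic factors for ratios bounded away from one. The best polynomial-time ratio over all MDPs is $\Theta(\sqrt{|S|})$ (Theorem 1).
- **An exact threshold.** For the maximum norm, we determine the best polynomial-time ratio for every discount factor and every permitted violation $\delta$. If $\delta\ge1-\gamma$, a constant penalty on inadmissible actions attains it (Theorem 5).

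### 1.1 Related Work

**Reward design with a budget.** Zhang and Parkes (2008) showed that maximizing a designer's value with limited incentives is NP-hard. Ben-Porat et al. (2024) gave approximation schemes for stochastic trees and deterministic finite-horizon processes. They use nonnegative bonuses with an $\ell_1$ budget, for which a cheapest design leaves the agent's value function unchanged. In our setting, a cheap design may need to change the values of states shared by many decisions. Wu et al. (2024) study robustness to the agent's response, and Thoma et al. (2024) compute stationary points of a regularized bilevel problem.

**Penalties and structured dynamics.** Penalizing violations is standard in safe reinforcement learning (Tessler, Mankowitz, and Mannor 2019; Massiani et al. 2023). We compare this method with all efficient designs. The parameter $\kappa$ is a second-moment form of the bounded-density condition of Munos and Szepesvári (2008). Linear MDPs with $d$ features (Jin et al. 2020) have rank at most $d$.

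**Approximation techniques.** Guessing linear forms and then rounding a linear program follows Arora, Karger, and Karpinski (1999). Related enumerations appear in Alon et al. (2013) and Barman (2015). Our Lemma 2 is a standard covering argument (Frieze and Kannan 1999; T. Zhang 2002). The new steps are a reduction of the bilevel problem to two such guesses, and a rounding procedure that keeps the exponent nearly linear. Our lower bounds start from known hardness results for constraint satisfaction, stated in the appendix.

## 2 Problem Setup

We use the model of Banihashem et al. (2022).

### 2.1 Environment

The environment is a finite MDP $(S,A,\overline R,P,\gamma,\sigma)$ with $\gamma\in(0,1)$ and initial distribution $\sigma$. States may offer different numbers of actions. Put $h=1-\gamma$ and $n=|S||A|\ge2$. We view $P$ as a matrix with one row per state-action pair. Its *concentration* is
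$$\kappa=|S|\max_{s,a}\sum_{s'}P(s,a,s')^2\in[1,|S|].$$
If all transition probabilities are at most $C/|S|$, then $\kappa\le C$. A deterministic transition gives $\kappa=|S|$.

Policies are deterministic and stationary. Let $\mu^\pi(s)=h\sum_{t\ge0}\gamma^t\Pr[s_t=s\mid\pi]$. The score of $\pi$ under $R$ is $\rho^{\pi,R}=\sum_s\mu^\pi(s)R(s,\pi(s))$. We write $\mu^\pi_{\min}$ for the least positive entry of $\mu^\pi$, and $\mu_{\min}=\min_\pi\mu^\pi_{\min}$.

All inputs are rational. Running times omit a factor polynomial in the input length, and all our algorithms are deterministic.

### 2.2 Agent and Reward Functions

Given $R$ and a tolerance $\epsilon>0$, the agent may choose any policy in
$$\mathrm{Opt}^\epsilon(R)=\{\pi:\rho^{\pi,R}>\max_{\pi'}\rho^{\pi',R}-\epsilon\}.$$
A modification $b$ *implements* $\pi$ if $\pi$ is optimal from every state under $\overline R+b$.

### 2.3 Reward Designer and Approximation

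Let $I$ be the indicator of the inadmissible state-action pairs. Define
$$\mathrm{viol}(\pi)=\rho^{\pi,I},\qquad \mathrm{loss}(\pi)=\max_{\pi'}\rho^{\pi',\overline R}-\rho^{\pi,\overline R}.$$
A policy is *admissible* if its violation is zero, and we assume that one exists. For a weight $\lambda\ge0$, let
$$\Phi(R)=\|R-\overline R\|_2+\lambda\max_{\pi\in\mathrm{Opt}^\epsilon(R)}\mathrm{loss}(\pi).$$
The designer's problem is
$$\Phi^*=\min\{\Phi(R):\text{every }\pi\in\mathrm{Opt}^\epsilon(R)\text{ is admissible}\}.\tag{APT}$$
This is problem P1-APT of Banihashem et al., shifted by a constant so that the objective is nonnegative. Their Proposition 1 shows that the minimum is attained.

An algorithm is an *$(\alpha,\delta)$-approximation* if it returns $R$ such that every $\pi\in\mathrm{Opt}^\epsilon(R)$ has $\mathrm{viol}(\pi)\le\delta$, and
$$\Phi(R)\le\alpha\Phi^*+O(\epsilon\sqrt n/\mu_{\min}).$$
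The hidden constant may depend on $\gamma,\lambda,\delta$. This additive term also appears in the general upper bounds of Banihashem et al., and Theorem 3 improves it. When $\delta=0$, the output is feasible for (APT).

## 3 Computational Limits

We start with the lower bounds that our algorithms will meet. All proofs are in the appendix.

**Theorem 1.** *Assume ETH. Fix $\gamma$, let $\lambda=0$, and fix $0\le\delta\le h/8$. There is a constant $C$ such that none of the following exists for any computable $F$, even if every policy visits every state:*

*(a) for a computable function $\alpha(k)\ge1$, an $(\alpha(k),\delta)$-approximation that runs in time $F(k)\,n^{k/\log^Ck}$ on instances with $\kappa\le k\,\alpha(k)^2$;*

*(b) for a computable, nondecreasing and unbounded $g$, a polynomial-time $(1+\sqrt{|S|}/g(|S|),\delta)$-approximation;*

*(c) for a constant $c\in[0,1/2)$, an $(|S|^c,\delta)$-approximation that runs in time $F(d)\,n^{d/\log^Cd}$ when $P$ has rank at most $d$.*

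In the reduction, a reward change on a small set of states encodes an assignment to a constraint system. A satisfying assignment corrects the agent's behavior everywhere else. If none exists, the designer must pay separately in a constant fraction of the states.

Exact admissibility has a further obstacle, because it is sensitive to transitions of tiny probability.

**Proposition 1.** *For every fixed $\gamma$ and every constant $\alpha$, $(\alpha,0)$-approximation is NP-hard, even when $\lambda=0$ and $\kappa\le3$.*

Thus an approximation scheme that assumes only bounded $\kappa$ must permit some violation, unless P = NP.

## 4 Approximation Results for Low-Rank MDPs

Low rank removes both obstacles.

**Theorem 2.** *Let $P$ have rank $d$ and let $\eta\in(0,1)$. In time $\big(n(1+\lambda)/(h\eta)\big)^{O(d)}$ one can compute a feasible solution $R$ of (APT) with*
$$\Phi(R)\le(1+\eta)\Phi^*+\frac{3\epsilon\sqrt{|S|}}{h\mu_{\min}}.$$

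The rewards, their modification and the admissible sets need not be linear in any features. By Theorem 1(c), substantially reducing the exponent is impossible even for ratio $|S|^{0.49}$.

## 5 Approximation Results for General MDPs

### 5.1 The Tradeoff

Our main algorithmic result makes no structural assumption.

**Theorem 3.** *Fix $\gamma$, $\lambda$ and $\delta\in(0,1)$. For every $\eta\in[\delta,\sqrt\kappa]$ there is a $(1+\eta,\delta)$-approximation with running time*
$$n^{O(k\log^2k)},\qquad k=2\kappa/\eta^2,$$
*whose additive term is $O(\epsilon\sqrt{|S|})$. If every policy visits every state, there is also a $(1+\eta,0)$-approximation with this running time.*

The constant in the exponent is polynomial in $1/h$, $1/\delta$ and $1+\lambda$. Taking $\eta=\delta$ gives an approximation scheme for bounded $\kappa$, whatever the rank. Taking $\eta=c\sqrt\kappa$ gives ratio at most $1+c\sqrt{|S|}$ in polynomial time for every constant $c>0$, which matches Theorem 1(b). Theorem 1(a) matches the range in between.

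Theorems 2 and 3 follow from a result about arbitrary designer utilities. For a distribution $\nu$ on $S$ with full support, let
$$\|b\|_\nu^2=\sum_s\nu(s)\sum_ab(s,a)^2,\qquad \kappa_\nu=\max_{s,a}\sum_{s'}\frac{P(s,a,s')^2}{\nu(s')}.$$
For uniform $\nu$, we have $\|b\|_\nu=\|b\|_2/\sqrt{|S|}$ and $\kappa_\nu=\kappa$.

**Theorem 4.** *Let $\|\cdot\|$ be $\|\cdot\|_\nu$ or $\|\cdot\|_\infty$. We are given a budget $B>0$, a utility $u:S\times A\to[0,1]$, nonempty action sets $A_s$, and numbers $\eta\in(0,\sqrt{\kappa_\nu}]$ and $\delta\in(0,1)$. Suppose that an unknown $b^\circ$ with $\|b^\circ\|\le B$ implements a policy $\pi^\circ\in\prod_sA_s$. Then one can compute $b$ and $\pi\in\prod_sA_s$ such that $b$ implements $\pi$,*
$$\|b\|\le(1+\eta)B,\qquad \rho^{\pi,u}\ge\rho^{\pi^\circ,u}-\delta.$$
*The running time is $n^{O(k\log^2k)}\operatorname{poly}(1/\min_s\nu(s))$, where $k=2\kappa_\nu/(h^4\eta^2\delta^2)$. If $P$ has rank $d$, $\nu$ is uniform and $\eta\le1$, time $(n/(h\eta\delta))^{O(d)}$ also suffices.*

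### 5.2 The Algorithm

Any modification $b^\circ$ changes the agent's optimal values exactly as some state-dependent bonus $e$ does, and $e$ is no larger than $b^\circ$. States interact only through $Pe$. Likewise, the designer's values arise from a computable default by adding a correction $f$, which vanishes wherever $b^\circ$ is small. The algorithm has four steps.

1. **Guess** approximations to $Pe$ and $Pf$ from a short list.
2. **Decouple.** Solve two ordinary MDPs to obtain, in each state, a menu of local designs with prices.
3. **Select** one design per state, consistently with the guesses and the budget.
4. **Repair** the remaining Bellman errors by raising one reward per state.

## 6 The Threshold for the Maximum Norm

Now replace $\|\cdot\|_2$ in $\Phi$ by $\|\cdot\|_\infty$, so that the designer pays for the largest change. Theorems 2 and 3 hold with the same proofs. Over all MDPs, we can determine the best ratio exactly.

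**Theorem 5.** *Fix $\gamma\in(0,1)$ and $\delta\in[0,1)$, and let*
$$\alpha^*=\min\Big\{\frac1{1-\gamma},\frac1\delta\Big\},\qquad\text{where }1/0=\infty.$$
*For the maximum norm and every $\lambda$, there is a polynomial-time $(\alpha^*,\delta)$-approximation. For every $\alpha<\alpha^*$, $(\alpha,\delta)$-approximation is NP-hard, even when $\lambda=0$.*

The main content is the lower bound. The ratio $1/(1-\gamma)$ comes from a variant of the QGreedy algorithm of Banihashem et al. The ratio $1/\delta$ comes from a constant penalty, whose size depends on the MDP only through the least loss of an admissible policy. This design needs no table of rewards, so it can be used with function approximation. For $\delta\ge1-\gamma$, no polynomial-time designer has a better worst-case ratio, even with full knowledge of the MDP, unless P = NP.

## 7 Conclusion

Admissible policy teaching has approximation schemes when transitions are diffuse or have low rank. Under ETH, our exponents have the right dependence on concentration and rank up to logarithmic factors. Three limitations remain. We have not determined the best exponent as the ratio tends to one. Our guarantees retain an additive term proportional to $\epsilon$. Finally, the schemes read the whole model and have large constants, so versions that work from samples would be valuable.

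## References

- Alon, N.; Lee, T.; Shraibman, A.; and Vempala, S. 2013. The approximate rank of a matrix and its algorithmic applications. *STOC*.
- Arora, S.; Karger, D.; and Karpinski, M. 1999. Polynomial time approximation schemes for dense instances of NP-hard problems. *JCSS*.
- Arora, S.; Lund, C.; Motwani, R.; Sudan, M.; and Szegedy, M. 1998. Proof verification and the hardness of approximation problems. *JACM*.
- Awerbuch, B.; and Kleinberg, R. 2008. Online linear optimization and adaptive routing. *JCSS*.
- Bafna, M.; Karthik C. S.; and Minzer, D. 2025. Near optimal constant inapproximability under ETH for fundamental problems in parameterized complexity. *STOC*.
- Banihashem, K.; Singla, A.; Gan, J.; and Radanovic, G. 2022. Admissible policy teaching through reward design. *AAAI*. arXiv:2201.02185.
- Barman, S. 2015. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. *STOC*.
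- Ben-Porat, O.; Mansour, Y.; Moshkovitz, M.; and Taitler, B. 2024. Principal-agent reward shaping in MDPs. arXiv:2401.00298.
- Dinur, I.; and Steurer, D. 2014. Analytical approach to parallel repetition. *STOC*.
- Feige, U. 1998. A threshold of ln n for approximating set cover. *JACM*.
- Frieze, A.; and Kannan, R. 1999. Quick approximation to matrices and applications. *Combinatorica*.
- Guruswami, V.; Lin, B.; Ren, X.; Sun, Y.; and Wu, K. 2024. Almost optimal time lower bound for approximating parameterized clique, CSP, and more, under ETH. arXiv:2404.08870.
- Jin, C.; Yang, Z.; Wang, Z.; and Jordan, M. 2020. Provably efficient reinforcement learning with linear function approximation. *COLT*.
- Kakade, S.; and Langford, J. 2002. Approximately optimal approximate reinforcement learning. *ICML*.
- Ma, Y.; Zhang, X.; Sun, W.; and Zhu, X. 2019. Policy poisoning in batch reinforcement learning and control. *NeurIPS*.
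- Massiani, P.-F.; Heim, S.; Solowjow, F.; and Trimpe, S. 2023. Safe value functions. *IEEE Transactions on Automatic Control*.
- Munos, R.; and Szepesvári, C. 2008. Finite-time bounds for fitted value iteration. *JMLR*.
- Rakhsha, A.; Radanovic, G.; Devidze, R.; Zhu, X.; and Singla, A. 2021. Policy teaching in reinforcement learning via environment poisoning attacks. *JMLR*.
- Raz, R. 1998. A parallel repetition theorem. *SIAM Journal on Computing*.
- Tessler, C.; Mankowitz, D.; and Mannor, S. 2019. Reward constrained policy optimization. *ICLR*.
- Thoma, V.; Pasztor, B.; Krause, A.; Ramponi, G.; and Hu, Y. 2024. Contextual bilevel reinforcement learning for incentive alignment. arXiv:2406.01575.
- Wu, S.; Ma, H.; Fu, J.; and Han, S. 2024. Robust reward design for Markov decision processes. arXiv:2406.05086.
- Zhang, H.; and Parkes, D. 2008. Value-based policy teaching with active indirect elicitation. *AAAI*.
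- Zhang, H.; Parkes, D.; and Chen, Y. 2009. Policy teaching through reward function learning. *EC*.
- Zhang, T. 2002. Covering number bounds of certain regularized linear function classes. *JMLR*.

## Appendix: Contents

- Appendix A collects basic facts and handles the agent's tolerance.
- Appendix B gives the subroutines for guessing and selecting.
- Appendix C proves Theorem 1 and Proposition 1.
- Appendix D proves Theorem 4 and deduces Theorems 3 and 2.
- Appendix E proves Theorem 5.

## A Background

Let $V^{*,R}$ and $Q^{*,R}$ be the optimal value functions under $R$, and let $\Delta(s,a)=V^{*,\overline R}(s)-Q^{*,\overline R}(s,a)$. Write $1_\pi$ for the indicator of the pairs $(s,\pi(s))$. We use four standard facts.

First, $\mathrm{loss}(\pi)=\rho^{\pi,\Delta}$ by the performance difference identity (Kakade and Langford 2002).

Second, $b$ implements $\pi$ if and only if some $V$ satisfies
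$$V(s)\ge(\overline R+b+\gamma PV)(s,a)\quad\text{for all }s,a,\text{ with equality at }a=\pi(s).\tag{1}$$
In particular, the pointwise product $\Delta1_\pi$ implements $\pi$.

Third, contraction gives
$$\|Q^{*,R}-Q^{*,R'}\|_\infty\le\|R-R'\|_\infty/h.\tag{2}$$
This also holds when the Bellman maximum is restricted to given action sets.

Fourth, one can efficiently find the best policy that uses only permitted actions at the states it visits, or decide that none exists. Repeatedly delete states with no permitted action and actions that can reach a deleted state. Then solve the remaining MDP, provided it contains the support of $\sigma$.

Let $\overline R+b^\circ$ be optimal for (APT), in either norm, and let $b^\circ$ implement $\pi^\circ$. We call $(b^\circ,\pi^\circ)$ a *benchmark*. The policy $\pi^\circ$ is admissible. The definition of $\Phi$ and (2) give
$$\|b^\circ\|+\lambda\,\mathrm{loss}(\pi^\circ)\le\Phi^*,\qquad \Delta(s,\pi^\circ(s))\le2\|b^\circ\|_\infty/h\quad\text{for all }s.\tag{3}$$

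**Lemma 1.** *Suppose that $b$ implements $\pi$. For $\varrho>0$, let $R=\overline R+b+\frac{\epsilon}{h\varrho}1_\pi$. Every $\pi'\in\mathrm{Opt}^\epsilon(R)$ satisfies*
$$\mathrm{viol}(\pi')\le\mathrm{viol}(\pi)+\varrho,\qquad \mathrm{loss}(\pi')\le\mathrm{loss}(\pi)+\epsilon+2\varrho\|b\|_\infty.$$
*If $\varrho=\mu^\pi_{\min}$, then $\pi'$ has the same violation and loss as $\pi$.*

*Proof.* Let $J$ be the set of states where $\pi$ and $\pi'$ differ. Couple their trajectories until the first time $T\ge0$ at which they enter $J$, and put $p=\mathbb E\gamma^T$. Then $\mu^{\pi'}(J)\ge hp$ and $\mu^\pi(J)\le p$. The two state-action occupancy measures are within total variation distance $p$.

We have
$$\epsilon>\rho^{\pi,R}-\rho^{\pi',R}=\big(\rho^{\pi,\overline R+b}-\rho^{\pi',\overline R+b}\big)+\frac{\epsilon}{h\varrho}\mu^{\pi'}(J).$$
Both terms are nonnegative, so both are less than $\epsilon$. Hence $p<\varrho$, and the two bounds follow. If $\varrho=\mu^\pi_{\min}$, then $\mu^\pi(J)<\mu^\pi_{\min}$, so $J$ is never entered. ∎

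## B Subroutines for Guessing and Selecting

Fix $\nu$ and rationals $0<\xi\le\omega\le1/2$. Put $\theta=\lceil\sqrt{\kappa_\nu}\rceil$ and $\zeta=\theta\xi$. On $\mathbb R^S$ we use the inner product $\langle\phi,\psi\rangle=\sum_s\nu(s)\phi(s)\psi(s)$, with norm $\|\cdot\|_\nu$. For a pair $i=(s,a)$, let $w_i(s')=P(s,a,s')/(\theta\nu(s'))$. Then
$$\|w_i\|_\nu\le1,\qquad(P\phi)_i=\theta\langle w_i,\phi\rangle.$$

**Lemma 2.** *In time $n^{O(1/\xi^2)}$ one can construct a list that contains, for every $\phi$ with $\|\phi\|_\nu\le1$, a vector $x$ with $\|x-P\phi\|_\infty\le\zeta$.*

*Proof.* List $P\psi$ for every sum $\psi$ of at most $1/\xi^2$ terms $\pm\xi w_i$. Given $\phi$, start from $\psi=0$. While $|\langle w_i,\phi-\psi\rangle|>\xi$ for some $i$, add $\pm\xi w_i$ to $\psi$, with the sign of that inner product. Each step decreases $\|\phi-\psi\|_\nu^2$ by more than $\xi^2$. So the process stops within $1/\xi^2$ steps. ∎

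In a *selection problem*, each state has a finite menu of options. An option has a price $c$, two signals $\phi^1,\phi^2$ with $(\phi^j)^2\le c$, and a gain $g\in[-1,1]$. A selection $o$ picks an option $o_s$ in each state. It has signal vectors $\phi^j(o)\in\mathbb R^S$, and price and gain
$$c(o)=\sum_s\nu(s)c(o_s),\qquad g(o)=\sum_s\sigma(s)g(o_s).$$

**Lemma 3.** *Given targets $x^1,x^2$, suppose that a selection $o^\circ$ has $c(o^\circ)\le1$ and $\|P\phi^j(o^\circ)-x^j\|_\infty\le2\zeta$ for $j=1,2$. One can construct a list containing a selection $o$ with $g(o)\ge g(o^\circ)-3\omega$ and*
$$c(o)\le1+2\xi/\omega,\qquad\|P\phi^j(o)-x^j\|_\infty\le8\zeta\quad(j=1,2).\tag{4}$$
*The time is $n^{O(\xi^{-2}\log^2(1/\xi))}$ times a polynomial in the size of the menus.*

*Proof.* Let $L=\lceil\log_2(4n/\xi)\rceil$ and $K=\lceil4L/\xi^2\rceil$. An option at $s$ is *heavy* if $\nu(s)c\ge1/K$. Thus $o^\circ$ has at most $K$ heavy options. Let $\hat o$ pick a cheapest option in every state.

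**Part 1: locating the heavy options that matter.** Define
$$T_0=\{s:\sigma(s)\ge\xi^2/K\},\qquad T_i=\{s:\nu(s)w_i(s)^2\ge\xi^2/K\}.$$
Each of these sets has at most $K/\xi^2$ elements. Start with $G=T_0$. While some pair $i$ satisfies $\sum_{s\in T_i\setminus G}\nu(s)c(o^\circ_s)>\xi^2$, add $T_i$ to $G$. There are at most $1/\xi^2$ additions, so $|G|\le2K/\xi^4$.

Let $J$ be the set of states outside $G$ where $o^\circ$ is heavy. Obtain $o'$ from $o^\circ$ by using $\hat o$ on $J$. Then $c(o')\le1$. Since $\sigma(J)\le\xi^2$, we also have $g(o')\ge g(o^\circ)-2\xi^2$.

The vector $\psi=\phi^j(o^\circ)-\phi^j(\hat o)$ satisfies $\psi(s)^2\le4c(o^\circ_s)$. Splitting $J$ according to $T_i$ and applying Cauchy–Schwarz gives
$$|\langle w_i,\psi1_J\rangle|\le\|\psi1_{T_i\setminus G}\|_\nu+\|w_i1_{J\setminus T_i}\|_\nu\|\psi\|_\nu\le2\xi+2\xi.$$
Hence $\|P\phi^j(o')-x^j\|_\infty\le6\zeta$.

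**Part 2: guessing types.** The *type* of an option at $s$ is the triple
$$\big(\sqrt{K\nu(s)}\,\phi^1,\ \sqrt{K\nu(s)}\,\phi^2,\ K\nu(s)c\big),$$
with each entry rounded toward zero to an integer. Options that are not heavy have type zero. Outside $G$, the options $o'_s$ and $\hat o_s$ are equal or are both not heavy, so they have the same type.

On $G$, the types of $o'$ form an integer vector of dimension $3|G|$ and $\ell_1$ norm at most $3K$. Indeed, rounding a number $y$ toward zero gives absolute value at most $y^2$. The number of such vectors is at most
$$2^{3K}\binom{3|G|+3K}{3K}=(1/\xi)^{O(K)}.$$
There are at most $(n+1)^{1/\xi^2}$ possibilities for $G$. We can therefore enumerate all possibilities for the types of $o'$ within the stated time.

**Part 3: rounding.** For each guess, solve the following linear program. Choose, in each state, a distribution over the options of the guessed type. Maximize $\mathbb Eg(o)$ subject to $\mathbb Ec(o)\le1$ and $\|P\,\mathbb E\phi^j(o)-x^j\|_\infty\le6\zeta$. For the correct guess, the value is at least $g(o')$.

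Draw the options independently, and let $X_{ij}=\langle w_i,\phi^j(o)-\mathbb E\phi^j(o)\rangle$. Since types are fixed, the summand of state $s$ lies in an interval of length $2|w_i(s)|\sqrt{\nu(s)/K}$. Hoeffding's inequality gives $\Pr[|X_{ij}|>y]\le2\exp(-Ky^2/2)$. Integrating,
$$\mathbb EX_{ij}^{2L}\le2\,L!\,(2/K)^L\le2(\xi^2/2)^L.$$
Each $\nu(s)c(o_s)$ is nonnegative and lies in an interval of length $1/K$, so its variance is at most its mean divided by $K$. Thus $\operatorname{Var}c(o)\le1/K\le\xi^2$. It follows that
$$\Psi(o)=g(o)-\frac{\omega^2}{\xi^2}\big(c(o)-\mathbb Ec(o)\big)^2-\sum_{i,j}(X_{ij}/\xi)^{2L}$$
has expectation at least $g(o')-\omega^2-\xi$.

Moments up to order $2L$ of a sum of independent variables can be computed by adding one summand at a time and using the binomial theorem. The method of conditional expectations therefore finds, in polynomial time, a selection with $\Psi(o)\ge\mathbb E\Psi$. Its gain is at least $g(o^\circ)-2\xi^2-\omega^2-\xi\ge g(o^\circ)-3\omega$.

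Since gains lie in $[-1,1]$, the subtracted terms in $\Psi(o)$ total at most $3$. So $c(o)\le1+2\xi/\omega$ and $|X_{ij}|\le2\xi$, which proves (4). ∎

**Lemma 4.** *Suppose that $P$ has rank $d$, $\nu$ is uniform, and every price is at most $|S|$. Then Lemmas 2 and 3 hold with $(n/\xi)^{O(d)}$ in place of the stated powers of $n$.*

*Proof.* Find $d$ rows of $P$ spanning the largest volume, by enumeration. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Such a basis is a barycentric spanner (Awerbuch and Kleinberg 2008). An error of $\zeta/d$ on the basis rows thus gives an error of at most $\zeta$ on all rows.

For Lemma 2, list all values for the basis rows on a grid of spacing $\zeta/d$ in $[-\theta,\theta]$, and extend linearly.

For Lemma 3, round down each option's contributions to the $2d$ basis coordinates of $P\phi^1,P\phi^2$ to multiples of $\zeta/(d|S|)$. Round down its contribution to the gain to a multiple of $\omega/|S|$. Signals are bounded by $\sqrt{|S|}$, so there are $(n/\xi)^{O(d)}$ vectors of rounded partial sums. Dynamic programming over the states finds a cheapest selection for each vector of totals. The one with the totals of $o^\circ$ has price at most $1$, signal error at most $3\zeta$, and gain at least $g(o^\circ)-\omega$. ∎

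## C Proofs of the Results in Section 3

### Proof of Theorem 1

We use the following theorem of Bafna, Karthik C. S., and Minzer (2025), which sharpens Guruswami et al. (2024). Consider systems of $O(r)$ binary constraints on $r$ variables over the alphabet $[q]$. Under ETH, there is a constant $C_0$ such that no algorithm with running time $F(r)q^{r/\log^{C_0}r}$, for computable $F$, distinguishes satisfiable systems from those in which every assignment satisfies at most half of the constraints.

Take such a system, with constraint set $E$. We may assume that each constraint accepts some pair of labels.

**Construction.** An *encoding of size $Y\ge1$* consists of a set $X$ and distributions $p_{v,\ell}$ on $X$, one for each variable $v$ and label $\ell$, with the following property. For every assignment $\ell(\cdot)$ there is $y\in\mathbb R^X$ with $\|y\|_2\le Y$ and
$$p_{v,\ell(v)}\cdot y\ge p_{v,\ell'}\cdot y+1\quad\text{for all }v\text{ and }\ell'\ne\ell(v).$$

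Given an encoding, let $N\ge|X|$ be a multiple of $|E|$. The MDP has the following states.

- Each element of $X$ is a state with one admissible action. It has reward $0$ and leads to a uniform state of $S$.
- Each constraint, say on $(v,v')$, has $N/|E|$ *test states*. Their actions are the pairs $(\ell,\ell')$, with next-state distribution $(p_{v,\ell}+p_{v',\ell'})/2$. Accepted pairs are admissible and have reward $0$. The others are inadmissible and have reward $\gamma/4$.

Let $\sigma$ be uniform, so that $\mu^\pi(s)\ge h/|S|$ for all $\pi$ and $s$. Set $\epsilon=\gamma h/(4n^2)$. The additive term of an approximation is then $O(n^{-1/2})$, which is at most $Y$ for large $n$.

**Satisfiable systems.** Add to the rewards on $X$ the vector $y$ of a satisfying assignment. The values on $X$ then equal $y$ plus a constant. In each test state, the assignment's action beats every other action by at least $\gamma/2-\gamma/4$ in $Q$ value. Every other policy therefore loses at least $\gamma h/(4|S|)\ge\epsilon$ in score. So $\Phi^*\le Y$, and an $(\alpha,\delta)$-approximation returns cost at most $2\alpha Y$.

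**Systems far from satisfiable.** Let $\overline R+b$ be the output. Let $V$ be its optimal value function and $\pi$ a greedy policy. Give each variable $v$ a label maximizing $p_{v,\ell}\cdot V$. In each test state $s$, the resulting action $a_s$ has the largest continuation value, and it is inadmissible in at least $N/2$ test states.

Since $\mathrm{viol}(\pi)\le h/8$, the policy $\pi$ takes an inadmissible action in at most $|S|/8\le N/4$ states. So in at least $N/4$ test states, $a_s$ is inadmissible and $\pi(s)$ is admissible. In each of them, greediness gives $b(s,\pi(s))-b(s,a_s)\ge\gamma/4$, which contributes at least $\gamma^2/32$ to $\|b\|_2^2$. Hence $\|b\|_2\ge\gamma\sqrt N/12$.

The approximation therefore distinguishes the two cases whenever
$$\gamma\sqrt N>24\alpha Y.\tag{5}$$
We now give three encodings, and take $C=C_0+1$.

**(a)** Let $m$ be the least power of two above $\max\{rq,|E|\}$, and let $X=[m]$. Assign to the pairs $(v,\ell)$ distinct nonconstant rows $\chi_{v,\ell}$ of the Sylvester–Hadamard matrix of order $m$. Put
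$$p_{v,\ell}=(\mathbf 1+\chi_{v,\ell})/m,\qquad y=\sum_v\chi_{v,\ell(v)}.$$
By orthogonality, this is an encoding of size $\sqrt{rm}$.

Let $k=\lceil5000/\gamma^2\rceil r$ and $\alpha=\alpha(k)$. Choose $N$ between $k\alpha^2m/8$ and $k\alpha^2m/4$. Then (5) holds. Every row of $P$ has squared norm at most $2/m$, so $\kappa\le4N/m\le k\alpha^2$. Also, $n\le F_1(r)q^3$ for a computable $F_1$. Since $k=\Theta(r)$, the algorithm in (a) would contradict the cited theorem.

**(b)** Let $X$ be the set of pairs $(v,\ell)$, let $p_{v,\ell}$ be the point masses, and let $y$ be the indicator of the assignment. Then $Y=\sqrt r$. For $\alpha=1+\sqrt{|S|}/g(|S|)$, condition (5) holds once $N$ exceeds a computable function of $r$. The system would be decided in time $F_1(r)q^{O(1)}$ for a computable $F_1$, a contradiction.

**(c)** Give each variable $v$ three states of $X$. On these states, put
$$p_{v,\ell}=\Big(\frac{\ell}{2q},\ \frac{\ell^2}{2q^2},\ 1-\frac{\ell}{2q}-\frac{\ell^2}{2q^2}\Big),\qquad y=\big(4q\,\ell(v),\,-2q^2,\,0\big).$$
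Then $p_{v,\ell}\cdot y=\ell(v)^2-(\ell-\ell(v))^2$, so this is an encoding of size $\sqrt{20r}\,q^2$. The rank of $P$ is at most $3r+1$. For $\alpha=|S|^c$ with $c<1/2$, some $N=(rq)^{O(1)}$ satisfies (5). This again contradicts the cited theorem. ∎

### Proof of Proposition 1

Set Cover is NP-hard to approximate within any constant (see Dinur and Steurer 2014). Given an instance, create a state for each element and each set. Add a block $Z$ of further states so that $|Z|=|S|/2$. Let $\sigma$ be uniform on the elements.

- An element has one admissible action of reward $0$ for each set containing it. The action leads to that set with probability $1/|S|$, and otherwise to a uniform state of $Z$.
- A set has an admissible action of reward $0$ and an inadmissible action of reward $1$. Both lead to a uniform state of $Z$.
- A state of $Z$ has one admissible action of reward $0$, leading to a uniform state of $Z$.

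Then $\kappa\le3$. Given a minimum cover, of size $k$, add $2$ to the admissible action of each of its sets. Every inadmissible policy becomes suboptimal by at least an inverse polynomial. For a sufficiently small inverse polynomial $\epsilon$, we get $\Phi^*\le2\sqrt k$, and the additive term is at most $1$.

Conversely, let $\overline R+b$ be feasible. The sets visited by an optimal policy form a cover. In each of them, the two entries of $b$ differ by at least $1$, so the cover has size at most $2\|b\|_2^2$. An $(\alpha,0)$-approximation would thus find a cover of size $O(\alpha^2k)$. ∎

## D Proofs of the Results in Sections 4 and 5

### Proof of Theorem 4

Scale rewards so that $B=1$. Use Appendix B with
$$t=\eta/11,\qquad\omega=h\delta/16,\qquad\zeta=ht\omega,\qquad\xi=\zeta/\theta.$$
Then $\xi/\omega\le\min\{1,t\}$, $8\zeta\le t$, and $1/\xi^2=O(k)$.

**Part 1: the algorithm.** Enumerate all pairs $(x,z)$ such that $x$ and $tz$ are in the list of Lemma 2. For each pair, solve the Bellman equations
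$$Q_x=\overline R+\gamma x+\gamma PV_x,\qquad V_x(s)=\max_aQ_x(s,a),$$
and put $D_x(s,a)=V_x(s)-Q_x(s,a)\ge0$. Let $F_s=\{a\in A_s:D_x(s,a)\le3t\}$. If this set is empty, use $F_s=A_s$ instead. Next solve
$$q_z=hu+\gamma z+\gamma PW_z,\qquad W_z(s)=\max_{a\in F_s}q_z(s,a).$$

An option at $s$ is a triple $(a,e,f)$ with $a\in A_s$, $e\in\zeta\mathbb Z$, $f\in h\omega\mathbb Z\cap[-1,1]$, and
$$f\le q_z(s,a)-W_z(s)+3\omega.\tag{6}$$
Its signals are $e$ and $tf$, and its gain is $f$. Its *local modification* is the vector $\beta$, indexed by the actions at $s$, that is closest to zero in every coordinate subject to
$$\beta(a')\le e+D_x(s,a')+4t\quad\text{for all }a',\qquad\beta(a)\ge e+D_x(s,a)-4t.\tag{7}$$
The menus depend on the norm.

- For $\|\cdot\|_\nu$, the price is $c=\max\{\|\beta\|_2,|e|,t|f|\}^2$. Keep the options with $\nu(s)c\le1$.
- For $\|\cdot\|_\infty$, keep the options with $\max\{\|\beta\|_\infty,|e|,t|f|\}\le1$, and give each price $1$.

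The menu at $s$ has $O(|A|\xi^{-2}\nu(s)^{-1/2})$ options. Skip the guess if a menu is empty. Otherwise apply Lemma 3 with targets $x$ and $tz$, and convert each listed selection satisfying (4) into a design as in Part 2. Return the design with the largest utility, or report failure if there is none. The running times follow from Lemmas 2–4.

**Part 2: every selection satisfying (4) gives a design.** The selection defines a policy $\pi$ and vectors $e,f$. Its local modifications form a function $b'$. In either norm, (4) gives
$$\|b'\|\le1+t,\qquad\|Pe-x\|_\infty\le t,\qquad\|Pf-z\|_\infty\le8h\omega.$$
Put $V=V_x+e+5t/h$. The slack in (1) for $b'$ is
$$V(s)-(\overline R+b'+\gamma PV)(s,a)=D_x(s,a)+e(s)-b'(s,a)+5t+\gamma(x-Pe)(s,a).$$
By (7), this is nonnegative for every $a$, and at most $10t$ for $a=\pi(s)$. Obtain $b$ from $b'$ by adding the slack at each pair $(s,\pi(s))$. Then $b$ implements $\pi$, and $\|b\|\le1+11t=1+\eta$.

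For the utility, put $y=W_z+f$. By (6),
$$y(s)\le q_z(s,\pi(s))+3\omega\le(hu+\gamma Py)(s,\pi(s))+11\omega.$$
Iterating this inequality along $\pi$ gives
$$\rho^{\pi,u}\ge\sigma\cdot(W_z+f)-11\omega/h.\tag{8}$$

**Part 3: a good guess $x$.** Let $M(s)=\max_a|b^\circ(s,a)|$. In either norm, $\|M\|_\nu\le1$. Let $V^\circ$ be the optimal value function under $\overline R+b^\circ$, and define
$$Q^\circ=\overline R+\gamma PV^\circ,\qquad e^\circ(s)=V^\circ(s)-\max_aQ^\circ(s,a).$$
Since $V^\circ(s)=\max_a(Q^\circ+b^\circ)(s,a)$, we have $|e^\circ|\le M$. Substituting $V^\circ=e^\circ+\max_aQ^\circ$ shows that $Q^\circ=Q_{x^\circ}$ for $x^\circ=Pe^\circ$. Condition (1) becomes
$$b^\circ(s,a)\le e^\circ(s)+D_{x^\circ}(s,a),\quad\text{with equality at }a=\pi^\circ(s).\tag{9}$$
Fix a listed $x$ with $\|x-x^\circ\|_\infty\le\zeta$. By (2), $\|D_x-D_{x^\circ}\|_\infty\le2\zeta/h\le t$.

Call $s$ *cheap* if $M(s)\le t$. At a cheap state, (9) gives $D_x(s,\pi^\circ(s))\le3t$. So $\pi^\circ(s)\in F_s$, and every action in $F_s$ has $D_x\le3t$.

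**Part 4: a good guess $z$.** Consider the MDP with reward $hu$ that permits $F_s$ at cheap states and only $\pi^\circ(s)$ elsewhere. Let $\pi^1$ be optimal from every state in this MDP, with value function $y^1\in[0,1]^S$. Since $\pi^\circ$ is permitted, $\sigma\cdot y^1\ge\rho^{\pi^\circ,u}$. Define
$$q^1=hu+\gamma Py^1,\qquad W^1(s)=\max_{a\in F_s}q^1(s,a),\qquad f^\circ=y^1-W^1.$$
The vector $f^\circ$ vanishes at cheap states and is bounded by $1$ in absolute value elsewhere. Hence $t|f^\circ|\le M$.

By Lemma 2, some enumerated $z$ satisfies $\|z-Pf^\circ\|_\infty\le\zeta/t=h\omega$. Substituting $y^1=W^1+f^\circ$ shows that $q^1=q_{Pf^\circ}$. Thus (2) gives
$$\|q_z-q^1\|_\infty\le\omega,\qquad\|W_z-W^1\|_\infty\le\omega.\tag{10}$$

**Part 5: a good selection.** At each $s$, take the action $\pi^1(s)$, and round $e^\circ(s)$ and $f^\circ(s)$ toward zero to their grids. Since $f^\circ(s)=q^1(s,\pi^1(s))-W^1(s)$, condition (6) follows from (10).

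At a cheap state, $\beta=0$ satisfies (7), because $|e|\le t$ and $D_x(s,\pi^1(s))\le3t$. At any other state, $\pi^1(s)=\pi^\circ(s)$, and $\beta=b^\circ(s,\cdot)$ satisfies (7) by (9). Both signals are at most $M(s)$ in absolute value. So these options are on the menus, and they form a selection $o^\circ$ of price at most $1$.

Rounding changes each signal by at most $\zeta$, so $o^\circ$ meets the hypothesis of Lemma 3. Its gain is at least $\sigma\cdot f^\circ-\omega$. The list therefore contains a selection satisfying (4) with $\sigma\cdot f\ge\sigma\cdot f^\circ-4\omega$. By (8) and (10), its policy satisfies
$$\rho^{\pi,u}\ge\sigma\cdot y^1-5\omega-11\omega/h\ge\rho^{\pi^\circ,u}-\delta.\qquad∎$$

### Proof of Theorem 3

Let $(b^\circ,\pi^\circ)$ be a benchmark, and put $\varrho=\delta/(20(1+\lambda))$.

**Choosing the budget.** For any admissible $\pi$, the last assertion of Lemma 1, applied to $b=\Delta1_\pi$, gives a feasible design. This yields an upper bound on $\Phi^*$ of polynomial bit length. Try the budgets $B=\epsilon(1+\varrho)^j$ for $j=0,1,\dots$, up to the first one that exceeds this bound. One of them satisfies
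$$\|b^\circ\|_2\le B\le(1+\varrho)\|b^\circ\|_2+\epsilon.$$

**Applying Theorem 4.** For each budget, use uniform $\nu$ (with $B$ rescaled to that norm), ratio $1+\eta/2$, accuracy $h\varrho^2/4$, and
$$A_s=\{a:\Delta(s,a)\le2B/h\},\qquad u=1-\frac I2-\frac\varrho2\min\Big\{1,\frac{h\Delta}{2B}\Big\}.$$
For the correct budget, $\pi^\circ$ respects these sets by (3). The output $(b,\pi)$ then satisfies
$$\frac12\mathrm{viol}(\pi)+\frac{\varrho h}{4B}\mathrm{loss}(\pi)\le\frac{\varrho h}{4B}\mathrm{loss}(\pi^\circ)+\frac{h\varrho^2}4.$$
Thus $\mathrm{loss}(\pi)\le\mathrm{loss}(\pi^\circ)+\varrho B$. Since $\mathrm{loss}(\pi^\circ)\le2B/h$, we also get $\mathrm{viol}(\pi)\le2\varrho$.

Among all outputs with violation at most $2\varrho$, keep one minimizing $\|b\|_2+\lambda\,\mathrm{loss}(\pi)$. By (3),
$$\|b\|_2+\lambda\,\mathrm{loss}(\pi)\le(1+\eta/2+\lambda\varrho)\big((1+\varrho)\Phi^*+\epsilon\big).\tag{11}$$

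**Handling the tolerance.** Apply Lemma 1 with this $\varrho$. Every policy in $\mathrm{Opt}^\epsilon(R)$ has violation at most $3\varrho\le\delta$, and
$$\Phi(R)\le(1+2\lambda\varrho)\big(\|b\|_2+\lambda\,\mathrm{loss}(\pi)\big)+\lambda\epsilon+\frac{\epsilon\sqrt{|S|}}{h\varrho}.$$
We have $(1+2\lambda\varrho)(1+\lambda\varrho)(1+\varrho)\le\exp(3\delta/20)\le1+\delta/4$. The coefficient of $\Phi^*$ is therefore at most $(1+\eta/2)(1+\delta/4)\le1+\eta$. Since $\eta\le\sqrt{|S|}$, the remaining terms are $O(\epsilon\sqrt{|S|})$.

If every policy visits every state, then $\pi^\circ$ takes admissible actions everywhere. In that case, remove the inadmissible actions from each $A_s$, and skip budgets for which a set becomes empty. Every output is then admissible, and (11) still holds. Lemma 1 with parameter $\mu^\pi_{\min}$ gives a feasible design at an extra cost of at most $\epsilon\sqrt{|S|}/(h\mu_{\min})$. ∎

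### Proof of Theorem 2

Let $U$ be the set of states visited by the benchmark policy $\pi^\circ$. It is the union of the support of $\sigma$ and the supports of the rows $(s,\pi^\circ(s))$ for $s\in U$. A basis chosen among these rows has the same union of supports as all of them. So we can enumerate at most $(n+1)^d$ candidates for $U$, each containing the support of $\sigma$.

For each candidate, run the budget search from the preceding proof with $\delta=\eta$, using the low-rank running time of Theorem 4. For $s\in U$, restrict $A_s$ further to admissible actions whose transitions stay in $U$. Skip the call if a set becomes empty.

Every output policy is admissible. For the correct $U$ and $B$, the policy $\pi^\circ$ respects the restrictions, so the best output satisfies (11). Its value is therefore at most $(1+\eta)\Phi^*+2\epsilon$. Lemma 1 with parameter $\mu^\pi_{\min}$ gives a feasible design, leaves the loss unchanged, and adds at most $\epsilon\sqrt{|S|}/(h\mu_{\min})$ to the cost. ∎

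## E Proof of the Result in Section 6

### Proof of Theorem 5

Let $(b^\circ,\pi^\circ)$ be a benchmark for the maximum norm.

**Upper bound $1/\delta$.** Let $\delta>0$, and let $\ell_0$ be the least loss of an admissible policy. Put
$$\tau=(\ell_0+\epsilon)/\delta,\qquad R=\overline R+\tau(1/2-I).$$
Comparison with the best admissible policy shows that every $\pi\in\mathrm{Opt}^\epsilon(R)$ satisfies $\mathrm{loss}(\pi)+\tau\,\mathrm{viol}(\pi)<\ell_0+\epsilon$. In particular, $\mathrm{viol}(\pi)<\delta$.

The modification $b^\circ$ changes each score by at most $\|b^\circ\|_\infty$, so $\ell_0\le\mathrm{loss}(\pi^\circ)\le2\|b^\circ\|_\infty$. Hence $\Phi(R)\le\tau/2+\lambda(\ell_0+\epsilon)\le\Phi^*/\delta+O(\epsilon)$.

**Upper bound $1/h$.** For each value $T$ taken by $\Delta$, find the best policy $\pi$ that uses only admissible actions with $\Delta\le T$ at the states it visits, if one exists. At unvisited states, let it take actions with $\Delta=0$. Then $b=\Delta1_\pi-T/2$ implements $\pi$ and has norm at most $T/2$.

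For $T=\max_s\Delta(s,\pi^\circ(s))$, we have $\mathrm{loss}(\pi)\le\mathrm{loss}(\pi^\circ)$, and (3) gives $T/2\le\|b^\circ\|_\infty/h$. Choose $T$ minimizing $T/2+\lambda\,\mathrm{loss}(\pi)$, and apply Lemma 1 with parameter $\mu^\pi_{\min}$. This is a $(1/h,0)$-approximation.

**Lower bound.** We reduce from Label Cover (Arora et al. 1998; Raz 1998; see Feige 1998 for the regular form). An instance is a bipartite graph on $(U,W)$, in which every $v\in U$ has the same degree, together with maps $\varphi_{vw}:\Sigma\to\Sigma$ on the edges. A labeling $\ell$ satisfies $(v,w)$ if $\varphi_{vw}(\ell(v))=\ell(w)$. For every $\varsigma>0$, there are a constant degree and a constant alphabet for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\varsigma$ fraction of the edges.

Choose a rational $\beta$ with $\max\{1,\alpha\}<\beta<\alpha^*$. Since $\max\{h,\delta\}<1/\beta<1$, there is a rational $p\in(0,1)$ such that $m=h+\gamma p$ satisfies $\delta<m<1/\beta$. Put $c=1-\beta m>0$ and $L=\lceil4/c\rceil$. Choose $\varsigma$ so small that
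$$m\,(1-2\beta L\varsigma/c)>\delta.\tag{12}$$
We may assume $|\Sigma|\ge L$. The MDP has the following states, with $\sigma$ uniform on $U$.

- Each $(w,\ell)\in W\times\Sigma$ is absorbing, with one admissible action of reward $0$.
- A state $\bot$ is absorbing, with one inadmissible action of reward $0$.
- Each $v\in U$ has an admissible action of reward $0$ for every label $\ell$. It leads to $(w,\varphi_{vw}(\ell))$ for a uniform neighbor $w$.
- Each $v\in U$ also has an inadmissible action for every choice of $L$-element sets $T_w\subseteq\Sigma$, one per neighbor. Its reward is $(1-2/L)/h$. With probability $p$ it leads to $\bot$. Otherwise it leads to $(w,\ell)$ for a uniform neighbor $w$ and a uniform $\ell\in T_w$.

The number of actions per state is constant, and $1/\mu_{\min}$ is polynomial. Choose an inverse polynomial $\epsilon\le1/(L|U|)$ that makes the additive term at most $(\beta-\alpha)/2$. Below, the *value* of an action means $h$ times its $Q$ value. A policy's score is the average value of its actions on $U$.

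*Satisfiable instances.* Given a satisfying labeling, add $1$ to the rewards of the states $(w,\ell(w))$ and of the actions $(v,\ell(v))$. The action $\ell(v)$ then has value $h+\gamma=1$. Other admissible actions have value at most $\gamma$, and inadmissible actions have value at most $1-1/L$. An inadmissible policy must take an inadmissible action somewhere on $U$, so it loses at least $1/(L|U|)\ge\epsilon$.

Subtracting $1/2$ from all rewards shows that $\Phi^*\le1/2$. An $(\alpha,\delta)$-approximation therefore returns cost at most $\beta/2$.

*Instances far from satisfiable.* Consider any modification of norm at most $\beta/2$. After adding a constant, its entries lie in $[0,\beta]$. For each $w$, let $T_w$ consist of $L$ labels $\ell$ with the largest rewards at $(w,\ell)$, and let $t_w$ be the average of those rewards. Every label outside $T_w$ has reward at most $t_w$.

For $v\in U$, let $\bar t_v\in[0,\beta]$ be the average of $t_w$ over its neighbors. Let $f_v$ be the maximum, over $\ell$, of the fraction of neighbors with $\varphi_{vw}(\ell)\in T_w$. Give each $v$ a maximizing label and each $w$ a uniform label from $T_w$. This satisfies an expected fraction $\mathbb E_vf_v/L$ of the edges, so $\mathbb E_vf_v\le L\varsigma$.

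Every admissible action at $v$ has value at most $h\beta+\gamma\bar t_v+\beta f_v$. The inadmissible action given by the sets $T_w$ has value at least $1-2/L+\gamma(1-p)\bar t_v$. The second bound exceeds the first by at least
$$1-2/L-\beta(h+\gamma p)-\beta f_v\ge c/2-\beta f_v.$$
By Markov's inequality, this is positive for at least a fraction $1-2\beta L\varsigma/c$ of the states in $U$. An optimal policy takes an inadmissible action in each of them, and its violation from such a starting state is $h+\gamma p=m$. By (12), its overall violation exceeds $\delta$.

An $(\alpha,\delta)$-approximation must therefore return cost greater than $\beta/2$, which distinguishes the two cases. ∎
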